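\documentclass[a4paper]{article}
\usepackage{microtype,natbib,amsmath,amssymb,amsthm}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}
\newcommand{\DYN}{\widetilde{\mathrm{DYN}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Run}{\textsc{Run}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The price of following suggested servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the $k$-server problem with several predictors, each suggesting a server for the current request. The benchmark is the best offline solution that always uses a suggested server. Antoniadis, Coester, Eli\'a\v{s}, Polak and Simon proved lower bounds of $k$ (deterministic) and $\Omega(\log k)$ (randomized), both for unrestricted algorithms and for algorithms that must use a suggested server. For the latter, we improve both bounds exponentially and determine the order of growth of the deterministic ratio: it is $2^{\Theta(k)}$ for two predictors and $k^{(1+o(1))k}$ for three or more. The lower bounds hold on the line and the upper bounds in every metric space. The randomized ratio is $\Omega(k)$ for two predictors and $\Omega(k\log k)$ for three. For unrestricted randomized algorithms, three predictors give the optimal lower bound $\Omega(\log^2 k)$.
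\end{abstract}

\section{Introduction}

An online algorithm with access to several predictors has to decide, again and again, whose advice to take. Different predictors may be right at different times, so a natural goal is to compete with the best sequence of such decisions in hindsight. \citet{Anand22} achieved this for online covering problems, with competitive ratio $O(\log\ell)$ for $\ell$ predictors. As a next target they proposed the $k$-server problem in which every predictor names a server for the current request.

\citet{Antoniadis23} studied two versions of this question. If the benchmark has to be in the \emph{configuration} of some predictor at all times, they showed that the randomized competitive ratio is $\Theta(\ell^2)$. If it only has to use a \emph{server} named by some predictor, a benchmark they denote by $\DYN$, then no bound in terms of $\ell$ is possible. With two predictors on the line, they proved that the ratio is at least $k$ for deterministic and $\Omega(\log k)$ for randomized algorithms. They also observed that these bounds hold in any space with more than $k$ points if the online algorithm, like the benchmark, must use a named server. We call such an algorithm \emph{proper}. Proper algorithms are exactly those which mix the suggestions, and they are the only option if the suggestions specify which servers are eligible.

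These lower bounds are inherited from the $k$-server problem without predictions, which raises the question of how far they can be improved. We show that for proper algorithms the truth is exponentially larger, already for two predictors. A third predictor makes the problem harder still, and further predictors make little difference to the deterministic ratio.

The task of a proper algorithm was introduced independently of predictions by \citet{Chrobak23}, as the \emph{heterogeneous $k$-server problem}. On uniform metrics they gave a deterministic $O(k^{\ell+1})$-competitive algorithm for $\ell$ names per request. Using about $k/2$ names, they proved lower bounds of $\Omega(2^k/\sqrt k)$ (deterministic) and $\Omega(k)$ (randomized). With any number of names, $O(k2^k)$ is achievable on uniform metrics \citep{Bansal18}. On arbitrary metrics, a finite ratio follows from the recent result of \citet{Bienkowski26} for the generalized $k$-server problem. That problem has a doubly exponential lower bound \citep{Bansal17}, so this route cannot give the bounds below. We are not aware of an earlier superpolynomial lower bound for a constant number of names, or of a superexponential one for any number of names.

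\subsection{Preliminaries}

\paragraph{Suggested servers.} There are $k$ labelled servers in a metric space $(M,d)$. The request at time $t$ is a pair $(r_t,N_t)$, where $r_t\in M$ and $N_t$ is the nonempty set of at most $\ell$ servers named by the predictors. As in \citet{Antoniadis23}, the predictors may name any servers. A solution is \emph{proper} if at each time it \emph{uses} a server of $N_t$, i.e., selects one and brings it to $r_t$. Its cost is the total distance travelled. We write $\DYN$ for the minimum cost of a proper solution and $\OPT\le\DYN$ for the optimum when names are ignored. A configuration \emph{covers} $(r,N)$ if it has a server of $N$ at $r$.

\paragraph{Competitive ratio.} An algorithm is $\rho$-competitive if its expected cost is at most $\rho\cdot\DYN+c$, where $c$ does not depend on the requests. For randomized algorithms, requests and names are chosen by an oblivious adversary.

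\paragraph{Laziness.} Moves of servers other than the used one can be postponed at no extra cost. We allow such moves when constructing algorithms and exclude them when proving lower bounds. Changing the initial configuration changes the cost of a lazy proper solution by at most a constant, so we may choose it freely.

\subsection{Our results}

We start with two predictors.

\begin{theorem}\label{thm:two}
On the line with two predictors, every deterministic proper algorithm has competitive ratio at least $2^{\lfloor k/2\rfloor}/3$, and every randomized proper algorithm has competitive ratio $\Omega(k)$.
\end{theorem}

Ignoring the suggestions gives ratio at most $2k-1$ against the same benchmark \citep{KP95}, so having to follow them is exponentially more expensive. The points used in the proof form a weighted star up to distortion $3$. The theorem therefore also separates weighted stars from uniform metrics, where the deterministic ratio is $O(k^3)$.

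\begin{theorem}\label{thm:three}
On the line with three predictors, every deterministic proper algorithm has competitive ratio at least $\big(\Omega(k/\log^2k)\big)^k$, and every randomized proper algorithm has competitive ratio $\Omega(k\log k)$.
\end{theorem}

Our instances may request a point occupied by a server that is not named. This is not essential: shifting the $t$-th request by less than $2^{-t}$, we can make every requested point new while changing all costs by $O(1)$.

The next theorem shows that both deterministic bounds have the right form. In particular, the jump between two and three predictors is real.

\begin{theorem}\label{thm:upper}
In every metric space there is a deterministic proper algorithm with competitive ratio $2^{O(k)}$ for two predictors, and one with competitive ratio $(O(k))^k$ for any number of predictors.
\end{theorem}

The first bound is the harder one. It relies on the fact that, with two names per request, solutions can be combined by voting, like satisfying assignments of a 2-CNF formula. We do not determine the base of the exponential, and we do not prove matching randomized upper bounds.

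Finally, consider unrestricted algorithms. Here the deterministic lower bound $k$ of \citet{Antoniadis23} cannot be improved, by the recent proof of the $k$-server conjecture \citep{CKZ26}. The randomized one can.

\begin{theorem}\label{thm:free}
For every $k$ there is a metric space with $k+1$ points on which every randomized algorithm with three predictors, proper or not, has competitive ratio $\Omega(\log^2k)$ against $\DYN$.
\end{theorem}

This matches the $O(\log^2k)$ bound without predictions in the preprint of \citet{OpenAI26}. Our proofs use neither of these two recent results.

\subsection{Organization}

Section~\ref{sec:two} develops a family of hard instances and proves Theorem~\ref{thm:two}. Section~\ref{sec:three} uses the same family for Theorem~\ref{thm:three}. The upper bounds are in Section~\ref{sec:upper}, and Section~\ref{sec:free} treats unrestricted algorithms.

\section{Hardness for two predictors}\label{sec:two}

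Our instances live on points $0=q_0<q_1<\dots<q_h$ with rapidly growing gaps. The algorithm has to station a team of servers at each of $q_h,\dots,q_1$, and its choices describe a path in a tree. We want requests that penalize this path, while a solution on any other path can cover them after a cheap rearrangement. Until Section~\ref{sec:binary} there are $K$ servers, and a request may name any number of them.

\begin{definition}\label{def:tower}
A \emph{tower} of height $h$ with parameters $b\ge g\ge1$ is a rooted tree whose nodes have levels from $h$ (the root) down to $0$ (the leaves), with the following data. Each non-root node $v$ has a \emph{team} $A(v)$ of $b$ servers. The teams on the path from the root to $v$, including $A(v)$, are disjoint and are called the teams \emph{above} $v$. Each node $v$ has a family $\cN(v)$ of sets of servers. If $v$ has level $j$, the \emph{requests of $v$} are the pairs $(q_j,N)$ with $N\in\cN(v)$.

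For a leaf $z$, the configuration $X(z)$ has the team of the level-$j$ ancestor of $z$ at $q_{j+1}$, for $0\le j<h$, and all other servers at $q_0$. We require:
\begin{enumerate}
\item[(T1)] A set that meets all members of $\cN(v)$ contains the team of a child of $v$, or at least $g$ members of one team above $v$.
\item[(T2)] If $v$ is an inner node, the team of each child meets all members of $\cN(v)$. If $v$ is a leaf, then $A(v)$ does.
\item[(T3)] For distinct siblings $v,v'$ there is a leaf $e(v,v')$ in the subtree of $v'$ such that $X(e(v,v'))$ covers the requests of all nodes in the subtree of $v$.
\end{enumerate}
\end{definition}

If two leaves have a common ancestor of level $j$, moving between their configurations costs at most $Kq_j$. For $j\ge1$ it also costs at most $2bq_j+Kq_{j-1}$.

\subsection{Deterministic algorithms}

As in the classical lower bound of \citet{MMS90}, we compare the algorithm with the total cost of many offline solutions.

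\begin{lemma}\label{lem:det}
For a tower with $Q$ leaves, there are points $q_0,\dots,q_h$ such that every deterministic proper algorithm has competitive ratio at least $Q/3$ on sequences of its requests.
\end{lemma}

\begin{proof}
Let $q_j=(KQ+1)^{j-1}$ for $j\ge1$, and fix an order of the children of each node. Given the algorithm's configuration, walk down from the root. From a node of level $j$, go to the first child whose entire team is at $q_j$, and stop if there is none. Let $v$ be the last node, $j$ its level, and $\pi$ the first leaf in its subtree. The servers at $q_j$ include neither the team of a child of $v$ nor a member of a team above $v$. By (T1), some request of $v$ is not covered. The adversary issues it, and the algorithm pays at least $1$.

For each leaf $z$ we define an offline solution $O_z$. If $z=\pi$, it awaits the request in $X(z)$. Otherwise it awaits it in $X(e(w,w'))$, where $w$ and $w'$ are the distinct siblings that are ancestors of $\pi$ and $z$, respectively. If $z$ is outside the subtree of $v$, then $O_z$ covers the request by (T3). If $z$ is inside and $v$ is an inner node, it covers the request by (T2). In the remaining case $z=v=\pi$, it sends a member of $A(z)$ to $q_0$ and back, at cost $2$.

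Suppose the algorithm responds by moving a server between $q_i$ and a smaller point, in either direction. It pays at least $q_i-q_{i-1}\ge KQq_{i-1}$. Nothing changes at $q_{i+1},\dots,q_h$, so the old and the new $\pi$ have the same ancestor of level $i$. If $z$ is outside the subtree of this ancestor, $O_z$ need not move. Otherwise, its old and new configurations belong to leaves below the level-$(i-1)$ ancestor of $z$, and it pays at most $Kq_{i-1}$.

Up to the initial moves, the $Q$ solutions together thus pay at most three times as much as the algorithm. The sequence can be arbitrarily long, so the lemma follows.
\end{proof}

\subsection{Randomized algorithms}

The next proof follows the recursive lower bounds for hierarchically separated trees of \citet{BBM06} and \citet{BCR23}. The penalty in \eqref{eq:online} plays the role of the escape price in the latter work. In our setting an offline solution must rearrange its servers whenever the requests move to another subtree, so we stay in each subtree long enough to make this cost negligible.

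\begin{lemma}\label{lem:rand}
Consider a tower with $b\le2g$ in which every inner node has $B\ge2$ children. There are points $q_0,\dots,q_h$ such that every randomized proper algorithm has competitive ratio $\Omega(h\log B)$ on sequences of its requests.
\end{lemma}

\begin{proof}
For $j\ge1$ let
\[
\epsilon_j=\frac{14}{j+13},\qquad m_j=\left\lceil\frac{B\ln B}{4\epsilon_j^2}\right\rceil .
\]
Start with $q_0=0$ and $a_0=p_0=1$. For $j=1,\dots,h$, choose an integer $L_j$ so large that $U_j:=L_ja_{j-1}$ is at least $p_{j-1}$ and at least $(2b+(m_j+1)K)q_{j-1}$. Then set
\[
q_j=q_{j-1}+\frac{2U_j}{g},\qquad a_j=\frac{m_j}{B}\Big(1-\frac67\epsilon_j\Big)U_j,\qquad p_j=2m_jU_j .
\]

We define a random sequence $\sigma(v)$ for each node $v$. For a leaf, it lists the requests of $v$. For a node of level $j\ge1$, choose a hidden child $w^*$ uniformly at random. The sequence consists of $m_j$ \emph{blocks}, independent given $w^*$. A block first lists the requests of $v$. It then draws a child $w$, which is $w^*$ with probability $(1-\epsilon_j)/B$ and otherwise uniform among the other children. It ends with $L_j$ independent copies of $\sigma(w)$.

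\emph{Online cost.} An algorithm \emph{escapes} from $\sigma(v)$ if, during this sequence, it uses at least $g$ members of one team above $v$. Let $\cost_j$ be the distance it travels inside $[0,q_j]$. We claim that for $v$ of level $j$, every deterministic proper algorithm, from any starting configuration, satisfies
\begin{equation}\label{eq:online}
\E[\cost_j]+p_j\Pr[\text{escape}]\ge a_j\qquad\text{on }\sigma(v).
\end{equation}
For a leaf, escape is certain by (T1). Let $j\ge1$ and fix a block. Let $w_0$ be a child whose entire team is used for the requests of $v$ at the start of this block. If there is none, the algorithm has escaped by (T1), and we let $w_0$ be the first child.

We first show that $w_0$ is not a reliable guess of $w^*$. Let $\mathbb Q$ be the law that the preceding blocks would have if children were drawn uniformly. Given $w^*=x$, their actual law has a density $Z_x$ with respect to $\mathbb Q$, and
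\[
\E_{\mathbb Q}[Z_x^2]\le\Big(1+\frac{\epsilon_j^2}{B-1}\Big)^{m_j-1}\le\sqrt B .
\]
Two applications of the Cauchy--Schwarz inequality give
\[
\Pr[w_0=w^*]\le\frac1B\sum_xB^{1/4}\sqrt{\mathbb Q[w_0=x]}\le B^{-1/4}<\frac67 .
\]
Hence the block draws $w=w_0$ with probability at least $(1-\frac67\epsilon_j)/B$.

Condition on the past and on $w=w_0$. Let $\mathcal E$ be the event that the algorithm escapes from some copy of $\sigma(w)$ in this block. Apply the induction hypothesis to each copy that is not preceded by such an escape. This shows that the expected value of $\cost_{j-1}$ in the block is at least
\[
L_ja_{j-1}(1-\Pr[\mathcal E])-p_{j-1}\Pr[\mathcal E]\ge U_j-2U_j\Pr[\mathcal E].
\]
If $\mathcal E$ occurs and the algorithm does not escape from $\sigma(v)$, then $g$ members of $A(w)$ travel from $q_j$ to $[0,q_{j-1}]$ within the block. This costs a further $g(q_j-q_{j-1})=2U_j$. So $\cost_j$ in the block, plus $2U_j$ in case of an escape from $\sigma(v)$, has conditional expectation at least $U_j$. Summing over the blocks proves \eqref{eq:online}.

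\emph{Offline cost.} We serve $\sigma(v)$ at expected cost at most $o_j$, starting in the configuration of any given leaf below $v$ and ending in that of some leaf below $v$. For a leaf, $o_0=2bq_1$ suffices by (T2). For $j\ge1$, first move to a leaf below $w^*$. By (T2), the requests of $v$ are now free. In a block with $w\ne w^*$, move to $X(e(w,w^*))$ and pay nothing more. In a block with $w=w^*$, proceed recursively. The moves outside the recursion cost at most
\[
2bq_j+(m_j+1)Kq_{j-1}\le 8U_j+(2b+(m_j+1)K)q_{j-1}\le9U_j .
\]
So we can take $o_j=9U_j+\frac{m_j}B(1-\epsilon_j)L_jo_{j-1}$.

\emph{The ratio.} The numbers $\gamma_j=(o_j/a_j)\ln B$ satisfy
\[
\Big(1-\frac67\epsilon_j\Big)\gamma_j\le36\epsilon_j^2+(1-\epsilon_j)\gamma_{j-1}.
\]
We claim that $\gamma_j\le504\epsilon_j$ for $j\ge1$. Since $\epsilon_1=1$, we have $\gamma_1\le252$. For $j>1$,
\[
(1-\epsilon_j)\epsilon_{j-1}=\epsilon_j\frac{1-\epsilon_j}{1-\epsilon_j/14}\le\epsilon_j\Big(1-\frac{13}{14}\epsilon_j\Big),
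\]
so the right-hand side of the recurrence is at most $504\epsilon_j(1-\frac67\epsilon_j)$. Thus $a_h/o_h\ge h\ln B/7056$. At the root no escape is possible. Concatenating independent copies of its sequence and applying Yao's principle finishes the proof.
\end{proof}

\subsection{A tower with two names}\label{sec:binary}

To penalize a path in a binary tree, one would expect to name a server on each of its $h$ levels. It suffices to name those of its last left turn and its last right turn.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $h=\lfloor k/2\rfloor$ and $b=g=1$. Take \emph{left} servers $u_1,\dots,u_h$ and \emph{right} servers $u'_1,\dots,u'_h$. A node $v$ of level $j\ge1$ has two children, with teams $\{u_j\}$ and $\{u'_j\}$, and $\cN(v)$ consists of the single set $\{u_j,u'_j\}$. For a leaf $z$, the family $\cN(z)$ also consists of a single set. Among the servers in teams above $z$, this set contains the left one of smallest index and the right one of smallest index, whichever exist.

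Properties (T1) and (T2) are immediate. For (T3), suppose that $A(v)=\{u_j\}$ and $A(v')=\{u'_j\}$; the other case is symmetric. Let $e(v,v')$ be the leaf reached from $v'$ by always choosing the right server. Its configuration has $u_1,\dots,u_j$ at $q_0$, and the request of every leaf below $v$ names one of them. It also covers the requests of all inner nodes.

The tower has $2^h$ leaves, so Lemmas~\ref{lem:det} and~\ref{lem:rand} give the theorem.
\end{proof}

\section{Hardness for three predictors}\label{sec:three}

In this section we prove Theorem~\ref{thm:three}. We first show that three names can simulate any number of names. The idea is the usual splitting of long clauses in the reduction from SAT to 3-SAT. Here the auxiliary variables are servers, and we can reuse them by letting them move at different scales.

\begin{lemma}\label{lem:split}
Let $P\subset\R$ be finite and $k\ge K+2|P|\lceil\log_2K\rceil$. A $\rho$-competitive proper algorithm for $k$ servers and three predictors on the line yields a $\rho$-competitive proper algorithm for $K$ servers on $P$ with any number of names. If the former is deterministic, so is the latter.
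\end{lemma}

\begin{proof}
Assume $|P|\ge2$ and let $D$ be twice the diameter of $P$. Each $q\in P$ gets its own $\lceil\log_2K\rceil$ pairs of \emph{helper} servers $y'_i,y''_i$, starting at $q$. Fix $q$, let $\epsilon>0$, and let $N$ be a nonempty set of at most $2^i+2$ servers, none from the first $i$ pairs. We construct a sequence $\Gamma_i(N,\epsilon)$ with at most three names per request. It names only members of $N$ and of the first $i$ pairs, the former only at $q$, and it has two properties.
\begin{enumerate}
\item[(a)] If the first $i$ pairs and one member of $N$ are at $q$, it can be served at cost at most $\epsilon$, moving only these pairs and returning them to $q$.
\item[(b)] Every proper solution uses a member of $N$ or pays at least $D$.
\end{enumerate}
For $i=0$, take the single request $(q,N)$. For $i\ge1$, partition $N$ into possibly empty sets $N',N''$ of size at most $2^{i-1}+1$. Let $\eta=\epsilon/4$, $L=\lceil D/\eta\rceil$ and $\epsilon'=\epsilon/(4L)$. The sequence consists of $L$ repetitions of
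\[
\Gamma_{i-1}(N'\cup\{y'_i\},\epsilon'),\qquad(q+\eta,\{y'_i,y''_i\}),\qquad\Gamma_{i-1}(N''\cup\{y''_i\},\epsilon').
\]
For (a), suppose by symmetry that a member of $N'$ is at $q$. Keep $y'_i$ at $q+\eta$ and $y''_i$ at $q$ until the end. The cost is at most $2\eta+2L\epsilon'=\epsilon$. For (b), suppose a solution pays less than $D$ and uses no member of $N$. By induction, in each repetition it uses both $y'_i$ and $y''_i$ at $q$. It also uses one of them at $q+\eta$. So it pays at least $L\eta\ge D$, a contradiction.

Now replace the $t$-th request $(q,N)$ of an instance on $P$ by $\Gamma_{\lceil\log_2K\rceil}(N,2^{-t})$. By (a), this increases $\DYN$ by at most $1$. Simulate the given algorithm and copy its moves of the original $K$ servers. If it brings no member of $N$ to $q$, send one there and back. In this case the simulated algorithm has paid at least $D$ for moving helpers, by (b), which covers the detour.
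\end{proof}

Since every point needs $\Theta(\log k)$ helpers, we now use fewer points and larger teams.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Assume that $k$ is large and let $s=\lceil\log_2k\rceil$.

\emph{Deterministic bound.} Let $b=s^2$, $g=1$, $h+1=\lfloor k/(b+2s)\rfloor$ and $K=(h+1)b$. An inner node $v$ has a child for every set of $b$ servers disjoint from the teams above $v$, and $\cN(v)$ consists of all sets of size $K-b+1$. A set meets all of these exactly if it has at least $b$ elements. For a leaf $z$, the only member of $\cN(z)$ is the union of the teams above $z$. This gives (T1) and (T2).

For (T3), fix $u\in A(v)\setminus A(v')$ and descend from $v'$ using only teams without $u$. The resulting configuration has $b$ servers at every point and has $u$ at $q_0$, as required.

The number of leaves is
\[
\frac{K!}{(b!)^{h+1}}\ge\Big(\frac{h+1}{e}\Big)^K=\big(\Omega(k/\log^2k)\big)^k,
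\]
since $K=k-O(k/\log k)$. Now apply Lemmas~\ref{lem:det} and~\ref{lem:split}.

\emph{Randomized bound.} Let $g=s$, $b=2s$, $K=\lfloor k/2\rfloor$, $h=\lfloor K/(4b)\rfloor$ and $B=\lfloor(K/(8b))^g\rfloor$. Reserve disjoint \emph{default} teams $D_1,\dots,D_h$. A node $v$ of level $j\ge1$ gets $B$ children whose teams pairwise share at most $g$ servers. One of them is $D_j$. The others avoid all default teams and all teams above $v$.

Such teams can be chosen greedily. At least $K/2$ servers are available, and a random $b$-subset of them shares $g$ or more servers with a given team with probability at most $\binom bg(2b/K)^g\le(8b/K)^g\le1/B$.

For an inner node $v$, let $\cN(v)$ consist of all sets that meet the team of every child. If a set contains no such team, its complement is in $\cN(v)$. For a leaf $z$, let $\cN(z)$ consist of all sets that contain more than $b-g$ members of every team above $z$. If a set has fewer than $g$ members of every such team, its complement is in $\cN(z)$. So (T1) holds, and (T2) is clear.

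For (T3), descend from $v'$ using only default teams. The resulting configuration covers the requests of all inner nodes in the subtree of $v$. It has the at least $g$ servers of $A(v)\setminus A(v')$ at $q_0$, so it also covers the requests of the leaves in this subtree.

Since $K+2(h+1)s\le k$, Lemmas~\ref{lem:rand} and~\ref{lem:split} give the lower bound $\Omega(h\log B)=\Omega(hg\log k)=\Omega(k\log k)$.
\end{proof}

\section{Upper bounds}\label{sec:upper}

We prove both parts of Theorem~\ref{thm:upper} with one algorithm. An ordinary $k$-server algorithm decides which points to occupy, and a recursive search decides which servers to put there. The search works in nested phases, in the spirit of the algorithms of \citet{FR94} and \citet{Bansal18} for weighted servers.

\subsection{The algorithm}

We simulate the $(2k-1)$-competitive algorithm of \citet{KP95} on $r_1,r_2,\dots$, ignoring the names, and call its servers \emph{scouts}. Let $y_j(t)$ be the position of scout $j$ at time $t$, and let $j_t$ be a scout at $r_t$. For an interval $I$ of time steps, let $\delta_I$ be the cost of the scouts in these steps. Their total cost is $\delta\le(2k-1)\DYN+c$.

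Each real server is \emph{attached} to a scout and moves along with it, which costs at most $k\delta$ in total. Initially, server $u$ is attached to scout $u$. At time $t$ the scouts move first. We may then reattach servers, and must end up with a named server attached to $j_t$.

\paragraph{Plans.} A \emph{plan} $\Pi$ is a partition of the scouts into $|\Pi|$ parts, together with an assignment of each server to a part. It is \emph{final} if $|\Pi|=k$. A server is \emph{admitted} at time $t$ if it belongs to $N_t$ and is assigned to the part containing $j_t$.

The \emph{width} $w_t(\Pi)$ is the length of the longest edge in minimum spanning trees of the parts at time $t$, or $0$ for a final plan. Equivalently, it is the least $w$ such that every part is connected by edges of length at most $w$. Hence it changes by at most $\delta_I$ during an interval $I$. Reattaching any servers within their parts at time $t$ costs at most $k^2w_t(\Pi)$.

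It is convenient to measure offline costs in $(\R^k,\|\cdot\|_1)$. Let
\[
\varphi_t(x)=\big(d(x,y_1(t)),\dots,d(x,y_k(t))\big).
\]
A \emph{solution for $\Pi$ on $I$} gives each server a trajectory $I\to\R^k$, with arbitrary starting point, such that an admitted server is at $\varphi_t(r_t)$ at each time $t\in I$. Let $f_I(\Pi)$ be the minimum total length of such trajectories, or $\infty$ if there are none. This value is monotone in $I$ and superadditive over disjoint intervals. For the plan $\Pi_0$ with one part, applying $\varphi_t$ to the benchmark solution shows that
\begin{equation}\label{eq:embed}
f_{[1,T]}(\Pi_0)\le k\DYN+k\delta ,
\end{equation}
where $T$ is the number of requests.

\paragraph{The recursion.} The algorithm is the procedure $\Run(\Pi_0)$. A call $\Run(\Pi)$ starts with every server attached to a scout of its part, and preserves this property. It receives consecutive requests from its caller, each with an admitted server. If $\Pi$ is final, there is nothing to do.

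Otherwise it works in \emph{epochs}. Consider an epoch whose first request is $t_0+1$, and let $W=w_{t_0}(\Pi)$. Deleting a spanning tree edge of length $W$ splits a part into $C'$ and $C''$, where $|C'|\le|C''|$. At time $t_0$, these two sets are at distance $W$. Let $S$ be the set of servers assigned to $C'\cup C''$. For $A\subseteq S$, let $\Pi_A$ be the plan obtained by this split when $A$ is assigned to $C'$ and $S\setminus A$ to $C''$. Note that $w_{t_0}(\Pi_A)\le W$.

Write $f_t(A)=f_{[t_0+1,t]}(\Pi_A)$. We call $A$ \emph{alive} at time $t$ if
\[
f_t(A)<\theta_{|A|}W,\qquad\text{where }\theta_a=1+\frac1{a+1}.
\]
The procedure tries out alive sets one at a time. Given parameters $\lambda_0,\lambda_1,\ldots\ge2$, it handles request $t$ as follows.
\begin{enumerate}
\item If $\delta_{[t_0+1,t]}\ge W/4$ or no set is alive, attach an admitted server to $j_t$. This \emph{completes} the epoch, and the other steps are skipped.
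\item If the epoch has no \emph{trial} yet, or its current trial $A$ has $f_t(A)\ge\lambda_{|A|}W$, choose an alive set $A$ of minimum size as the new trial. Reattach the servers according to $\Pi_A$ and start a new call $\Run(\Pi_A)$.
\item Pass the request to the call of the current trial $A$.
\end{enumerate}
In step 3 we have $f_t(A)<\infty$, so the request has an admitted server under $\Pi_A$. An abandoned trial is never alive again, so the trials of an epoch are distinct.

\begin{lemma}\label{lem:run}
Let $R\ge1$ be a function on plans such that, in every possible epoch of every call $\Run(\Pi)$,
\begin{equation}\label{eq:R}
R(\Pi)\ge21\max\Big\{1,\sum_{\text{trials }A}\lambda_{|A|}R(\Pi_A)\Big\}.
\end{equation}
Then the algorithm is $O(k^4R(\Pi_0))$-competitive.
\end{lemma}

\begin{proof}
We measure the cost of reattachments in units of $k^2$. We show by induction, starting from final plans, that a call $\Run(\Pi)$ on an interval $I$ costs at most $R(\Pi)Z$ including its subcalls, where
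\[
Z=w_{\min I-1}(\Pi)+f_I(\Pi)+\delta_I .
\]
Together with \eqref{eq:embed} and the bound on $\delta$, this implies the lemma.

Consider an epoch $E$ with width parameter $W$. Starting a trial $A$ costs at most $\frac54W$. By induction, its subcall costs at most $R(\Pi_A)(\lambda_{|A|}+\frac54)W$. Together this is at most $3\lambda_{|A|}R(\Pi_A)W$. Step 1 costs at most $W+\delta_E$. By \eqref{eq:R}, the epoch costs at most $(R(\Pi)/7+1)W+\delta_E$.

Next, a completed epoch satisfies $W\le4(f_E(\Pi)+\delta_E)$. This is clear if $\delta_E\ge W/4$. Otherwise no set is alive at its end. Take an optimal solution for $\Pi$ on $E$, and fix for each request an admitted server that serves it. If no server serves both a request $t$ with $j_t\in C'$ and a request $t'$ with $j_{t'}\in C''$, this is also a solution for some $\Pi_A$, and so it costs at least $W$. If some server does, its $j_t$-th coordinate is $0$ at time $t$ and at least $W-\delta_E\ge\frac34W$ at time $t'$.

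An uncompleted last epoch has $W\le w_{\min I-1}(\Pi)+\delta_I$. So the values $W$ of all epochs sum to at most $5Z$. The total cost is at most $(5R(\Pi)/7+6)Z\le R(\Pi)Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for any number of predictors]
Let $\lambda_a=2$ for all $a$, and let
\[
R(\Pi)=42^{k-|\Pi|}\prod_u|C_u|,
\]
where $C_u$ is the part to which server $u$ is assigned. By the binomial theorem, $\sum_{A\subseteq S}R(\Pi_A)=R(\Pi)/42$. Hence \eqref{eq:R} holds, and $R(\Pi_0)=(42k)^k/42$.
\end{proof}

\subsection{Combining solutions by voting}

From now on there are two predictors. Our goal is to show that an epoch has only polynomially many trials of size $a$, where the polynomial is in $a$ alone. Any dependence on $|S|$ could be paid on each of the $k-1$ levels of the recursion.

Fix an epoch and a time $t$, and write $f=f_t$. A \emph{voting rule} is a family $\cF$ of pairwise intersecting nonempty subsets of $[n]$ that contains one set of each complementary pair. A voting rule is closed under supersets. Every pairwise intersecting family of nonempty sets extends to a voting rule, by taking a maximal such family. Given sets $A_1,\dots,A_n\subseteq S$, define
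\[
A_\cF=\big\{u\in S:\{i:u\in A_i\}\in\cF\big\},\qquad
\Phi_\cF(z)=\max_{J\in\cF}\min_{i\in J}z_i\quad(z\in\R^n).
\]

\begin{lemma}\label{lem:vote}
Take solutions for $\Pi_{A_1},\dots,\Pi_{A_n}$ on the same interval. Applying $\Phi_\cF$ to their $n$ values, separately for each server, time and coordinate, gives a solution for $\Pi_{A_\cF}$.
\end{lemma}

\begin{proof}
Fix a time $s$. Each solution serves the request by one of at most two named servers. So for some $u\in N_s$, the set $J$ of solutions that use $u$ is in $\cF$. If all $z_i$ with $i\in J$ are equal, then $\Phi_\cF(z)$ is their common value, because $J$ meets every member of $\cF$. Hence $u$ is at $\varphi_s(r_s)$ in the new solution.

It remains to check that $u$ is admitted. If $j_s\in C'$, then $\{i:u\in A_i\}$ contains $J$, so $u\in A_\cF$. If $j_s\in C''$, this set is disjoint from $J$, so $u\in S\setminus A_\cF$. For all other $j_s$, the plans $\Pi_A$ admit the same servers.
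\end{proof}

The first consequence is a quantitative form of the theorem of \citet{BP75} that a relation closed under a majority operation is determined by its projections to pairs. A related lemma on combining solutions, with constants depending on $k$, is used by \citet{Bienkowski26}. Two sets \emph{agree} on $Q$ if they have the same intersection with $Q$.

\begin{lemma}\label{lem:pairs}
Let $A\subseteq S$. Suppose that for every $Q\subseteq S$ with $|Q|\le2$, some $A_i$ agrees with $A$ on $Q$. Then $f(A)\le\sum_if(A_i)$.
\end{lemma}

\begin{proof}
The sets $\{i:A_i\text{ agrees with }A\text{ on }\{u\}\}$, for $u\in S$, are nonempty and pairwise intersecting. Extend them to a voting rule $\cF$. Then $A_\cF=A$. Since $|\Phi_\cF(z)-\Phi_\cF(z')|\le\|z-z'\|_1$, the claim follows from Lemma~\ref{lem:vote}.
\end{proof}

The second consequence is that servers which occur in few of the sets can be removed from all of them, at almost no loss on average. A constant-factor loss would not suffice for our purpose.

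\begin{lemma}\label{lem:rare}
Let $n$ be even, let $0<\epsilon<1/2$ with $\epsilon n$ an integer, and let $A_1,\dots,A_n\subseteq S$ have size $a$. Let $U$ be the set of servers that lie in more than $\epsilon n$ of these sets. There are random sets $A'_1,\dots,A'_n\subseteq U$ with
\[
\E\sum_if(A'_i)\le\frac1{1-2\epsilon}\sum_if(A_i)
\qquad\text{and}\qquad
\E\,\big|\{i:A'_i\not\subseteq A_i\}\big|\le2a\epsilon n .
\]
\end{lemma}

\begin{proof}
Choose a random integer $\tau$ with $\epsilon n\le\tau<n/2$ such that
\[
\Pr[\tau<c]=\frac{1-\epsilon n/c}{1-2\epsilon}\qquad\text{for }c=\epsilon n,\dots,n/2 .
\]
Consider the voting rules
\[
\cF_i=\{J:|J|\ge n-\tau\}\cup\{J:i\in J\text{ and }|J|>\tau\}.
\]
In words, $i$ decides unless its side has at most $\tau$ votes. Let $A'_i=A_{\cF_i}$. All members of $\cF_i$ have more than $\epsilon n$ elements, so $A'_i\subseteq U$.

For a set $J$ of size $c$, the number of $i$ with $J\in\cF_i$ is $0$ if $c\le\tau$, is $n$ if $c\ge n-\tau$, and is $c$ otherwise. Let $\psi(c)$ be its expectation. We have $\psi(c)=c\Pr[\tau<c]$ for $c\le n/2$, and $\psi(n-c)=n-\psi(c)$. Therefore
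\[
\psi(c)=\min\Big\{n,\max\Big\{0,\frac{c-\epsilon n}{1-2\epsilon}\Big\}\Big\}.
\]

Let $J_\xi(z)=\{i:z_i>\xi\}$. Then $\Phi_\cF(z)>\xi$ exactly if $J_\xi(z)\in\cF$. If $z'$ is obtained from $z$ by increasing one entry, monotonicity gives
\[
\E\sum_i|\Phi_{\cF_i}(z')-\Phi_{\cF_i}(z)|
=\int_\R\big(\psi(|J_\xi(z')|)-\psi(|J_\xi(z)|)\big)\,d\xi
\le\frac{\|z'-z\|_1}{1-2\epsilon}.
\]
By the triangle inequality, the resulting bound holds for all $z,z'$. With Lemma~\ref{lem:vote}, this proves the first inequality.

A server can lie in $A'_i\setminus A_i$ only if it lies in $c>n/2$ of the original sets. There are at most $2a$ such servers. None of them is removed from any set, so each is added to $\psi(c)-c\le\epsilon n$ sets in expectation. This proves the second inequality.
\end{proof}

\subsection{Counting the trials}

We set $\lambda_a=8(a+1)^2$.

\begin{lemma}\label{lem:count}
With two predictors, an epoch has fewer than $64(a+1)^{10}$ trials of size~$a$.
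\end{lemma}

\begin{proof}
This is clear for $a=0$. Let $a\ge1$, and suppose that $A_1,\dots,A_n$ are trials of size $a$, in chronological order, with $n=64(a+1)^{10}$. Let
\[
\beta=\frac1{(a+1)^2},\qquad\epsilon=\frac1{4(a+1)^3},
\]
and define $U$ as in Lemma~\ref{lem:rare}. Then $|U|\le a/\epsilon<4(a+1)^4$. We bound the number of $i$ with $A_i\subseteq U$ in two ways.

\emph{Lower bound.} Evaluate $f$ at the time when $A_1$ is chosen. All $A_i$ are alive then, so $f(A_i)<\theta_aW$. No smaller set is alive, so $f(A)\ge\theta_{a-1}W$ whenever $|A|<a$. Take the sets $A'_i$ from Lemma~\ref{lem:rare}. The expected fraction of $i$ with $|A'_i|<a$ is at most
\[
\frac{\theta_a}{(1-2\epsilon)\theta_{a-1}}=\frac{1-\beta}{1-2\epsilon}\le1-\beta+2\epsilon,
\]
using $2\epsilon\le\beta$. The expected fraction with $A'_i\not\subseteq A_i$ is at most $2a\epsilon$. For all other $i$ we have $A_i=A'_i\subseteq U$. So at least $(\beta-2(a+1)\epsilon)n=32(a+1)^8$ of the trials lie in $U$.

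\emph{Upper bound.} We claim that for each $i$ there is a set $Q_i\subseteq S$ with $|Q_i|\le2$ on which none of $A_{i+1},\dots,A_n$ agrees with $A_i$. Suppose not; then $i<n$. Pick any of these later trials and call it $B$. For each $u\in B\triangle A_i$, pick a later trial $B^u$ that agrees with $A_i$ on $\{u\}$. For each $v\in B^u\triangle A_i$, pick one that agrees with $A_i$ on $\{u,v\}$.

We have picked at most $1+2a+4a^2<4(a+1)^2$ sets, and on any set of at most two servers one of them agrees with $A_i$. They are all alive when $A_i$ is abandoned. At that time, Lemma~\ref{lem:pairs} gives $f(A_i)<4(a+1)^2\cdot2W=\lambda_aW$. This contradicts step 2 and proves the claim.

Trials contained in $U$ agree outside $U$. By the claim, the pairs $(Q_i\cap U,\,Q_i\cap A_i)$ are therefore distinct for these trials. There are at most
\[
1+2|U|+4\binom{|U|}2=2|U|^2+1<32(a+1)^8
\]
such pairs, contradicting the lower bound.
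\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for two predictors]
Let $R=1$ on final plans, and otherwise
\[
R(\Pi)=2^{15}\max\,(|A|+1)^{14}R(\Pi_A).
\]
The maximum is over all splits of a part into nonempty sets $C',C''$ with $|C'|\le|C''|$, and all sets $A$ of servers assigned to that part. By Lemma~\ref{lem:count},
\[
\sum_{\text{trials }A}\lambda_{|A|}R(\Pi_A)\le\frac{R(\Pi)}{2^{15}}\sum_{a\ge0}\frac{512}{(a+1)^2}\le\frac{R(\Pi)}{32},
\]
so \eqref{eq:R} holds. Unfolding the definition gives
\[
R(\Pi_0)=2^{15(k-1)}\prod_{i=1}^{k-1}(|A_i|+1)^{14}
\]
for some sequence of splits, where the $i$-th split has smaller side $C'_i$ and assigns the servers $A_i$ to it.

Group the indices by $x=\lfloor\log_2|C'_i|\rfloor$. For $i<i'$, the set $C'_{i'}$ is either disjoint from $C'_i$ or a subset of at most half its size. So within a group the sets $C'_i$ are disjoint, and hence so are the sets $A_i$. In particular, a group has at most $k/2^x$ indices. Since $a+1\le2^x\exp(a/2^x)$, the product of $|A_i|+1$ over a group is at most $2^{xk/2^x}\exp(k/2^x)$. The product over all $x\ge0$ is at most $(2e)^{2k}$. Thus $R(\Pi_0)=2^{O(k)}$, and Lemma~\ref{lem:run} finishes the proof.
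\end{proof}

\section{Hardness for unrestricted algorithms}\label{sec:free}

Lemma~\ref{lem:split} says nothing about unrestricted algorithms, which could use the helpers as additional servers. To prevent this, we keep every helper busy at a point of its own. The clusters below are copies of the path used by \citet{Antoniadis23}, with a third name added at each point.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $K$ be the largest integer with $K^2+K-1\le k$. By \citet{BCR23}, there is a space $(M,d)$ with $K+1$ points on which the randomized competitive ratio of the $K$-server problem is $\Omega(\log^2K)=\Omega(\log^2k)$. Let $D$ be its diameter and $\eta$ its minimum distance divided by $K$.

Replace each $v\in M$ by a cluster of points $(v,1),\dots,(v,K)$. Distinct points in the clusters of $v$ and $v'$ are at distance $d(v,v')+\eta$, also when $v=v'$. There are $K$ \emph{main} servers, and each cluster has helpers $y_{v,1},\dots,y_{v,K-1}$. A request at $(v,i)$ always names main server $i$ and the helpers $y_{v,i-1}$ and $y_{v,i}$, whichever exist. This gives $K^2+K-1$ servers on $K^2+K$ points. To reach $k$ servers, add further points to one cluster, each with its own server as its only name.

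Replace a request at $v\in M$ by $\lceil2D/\eta\rceil$ sweeps through all points of its cluster. These requests are all covered if some main server $i$ is at $(v,i)$, each helper $y_{v,j}$ is at $(v,j)$ for $j<i$ and at $(v,j+1)$ for $j\ge i$, and the added servers are at their points. We start with this arrangement in every initially occupied cluster. A proper solution can then imitate a lazy optimal solution on $M$, paying at most $K\eta$ extra for each move. Hence $\DYN\le2\OPT$, where $\OPT$ refers to the instance on $M$.

Now take a $\rho$-competitive algorithm for the new instance. We may assume that it moves only when the requested point is unoccupied, so it always leaves exactly one point unoccupied. On $M$, leave the point of the corresponding cluster unoccupied, which costs no more. This serves the request at $v$ unless the unoccupied point stays in the cluster of $v$ during all sweeps. In that case the algorithm pays at least $\eta$ per sweep inside the cluster, and this covers the cost of sending a server to $v$ and back. We obtain a $2\rho$-competitive $K$-server algorithm on $M$, so $\rho=\Omega(\log^2k)$.
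\end{proof}

\end{document}
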